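# Efficient Universality of Equivariant Convolutional Quantum Ansätze in Every $S_n$ Irrep

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational power of the $S_n$-equivariant Convolutional Quantum Alternating ansätze ($S_n$-CQA) of Zheng, Li, Liu, Strelchuk and Kondor in every irreducible representation (irrep) of the symmetric group. For each Young diagram $\lambda$ and any fixed $\delta>0$, the ansatz simulates arbitrary circuits on $(1-\delta)\log_2\dim S^\lambda-O(\log n)$ qubits with polynomial overhead. Exchange interactions alone achieve this unless $\lambda$ is a hook, in which case they are classically simulable. Fourier coefficients, energies and gradients of the ansatz are therefore BQP-complete in every sector of dimension $2^{n^{\Omega(1)}}$. We also make the universality of SU($d$)-symmetric circuits efficient: up to sector phases, any Hamiltonian built from arbitrary nonlocal permutations is simulated without ancillas, at a cost polynomial in $n$ and in the $\ell^1$ norm of its coefficients. Finally, we treat product inputs. On qubits, a constant number of layers suffices to factor integers. On distinguishable qudits, exchange circuits have DQC1-complete amplitudes and exactly the sampling power of $\frac12$BQP, which determines the power of the ball permuting model.

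## I. Introduction

Building a symmetry into a variational quantum algorithm shrinks its search space and keeps its output physical. It may also make the algorithm easy to simulate. For each symmetric ansatz, one would like to know how much quantum computation survives the restriction.

For a global SU($d$) symmetry on $n$ qudits, Schur–Weyl duality turns this into a question about the group algebra $\mathbb C[S_n]$ and its irreps $S^\lambda$. Jordan's Permutational Quantum Computing (PQC) [1] estimates matrix elements of a single permutation, a task that turned out to be classically easy on qubits [2]. Zheng, Li, Liu, Strelchuk and Kondor enlarged the model to PQC+ by allowing local symmetric time evolutions [3], and introduced the $S_n$-CQA ansätze as a concrete instance [4]. They proved that these ansätze generate every unitary on every $S^\lambda$, with no bound on the number of layers. They argued for a super-polynomial speed-up by comparison with known classical algorithms. Their first open problem asks for the computational power of PQC+, and for what polynomially many layers can achieve.

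The generated groups are now well understood. Locality restricts the relative phases between sectors [5], and for 3-local gates this is the only restriction [6]. Marin determined the Lie algebra of the 2-local exchange interactions [7], which act as free fermions on hook diagrams (see also [8]). CQA-type random circuits form 2-designs in polynomial time [9].

Less is known about efficient computation. Exchange interactions are universal on qubits encoded in small blocks [10, 11], and van Meter characterized the universal block encodings for general $d$ [12]. Blocks of bounded size give at most $O(n)$ logical qubits, and only in sectors compatible with the blocks, whereas $\log\dim S^\lambda$ can be of order $n\log n$. Aaronson, Bouland, Kuperberg and Mehraban [13] treated diagrams with two rows or two columns and left the classification of the rest open. For distinguishable particles, their *ball permuting model*, they showed that amplitudes can be estimated with one clean qubit. Exchange circuits on qubits have recently been studied through postselection [14].

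In Section III we prove an efficient form of the universality theorems of [4, 6, 7] (Theorem 1). A linear combination of permutations can be simulated with polynomially many layers, however many qudits each permutation moves. Standard simulations by linear combinations of unitaries use ancillas [3, 15]. Ours uses only the layers of the ansatz, and one circuit serves all sectors and all $d$.

Section IV contains our main result (Theorem 2). Every irrep is an efficiently programmable quantum computer with nearly as many qubits as its dimension allows. The speed-up proposed in [4] thus holds in the worst case, in every large sector, unless quantum circuits can be simulated classically (Corollary 1).

Section V concerns product states. A constant number of layers on qubits can factor integers (Theorem 3). The ball permuting model is equivalent to the model $\frac12$BQP of [13, 16], so it can factor as well (Theorem 4). Complete proofs are in the Supplemental Material (SM).

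## II. Background on the Symmetric Group and the Ansätze

Logarithms are to base 2. Write $\mathcal A=\mathbb C[S_n]\cong\bigoplus_{\lambda\vdash n}\operatorname{End}(S^\lambda)$ and $f^\lambda=\dim S^\lambda$. For $x=\sum_g x(g)g$, set
$$x^\dagger=\sum_g\overline{x(g)}\,g^{-1},\qquad \|x\|_1=\sum_g|x(g)|.$$
The norm $\|x\|$ is the largest operator norm of $x$ in any irrep. It bounds the norm of $x$ on $(\mathbb C^d)^{\otimes n}$ for every $d$.

The Young basis $|T\rangle$ of $S^\lambda$ is indexed by standard tableaux. The Young–Jucys–Murphy (YJM) elements $X_k=\sum_{j<k}(j,k)$ satisfy $X_k|T\rangle=c_T(k)|T\rangle$, where $c_T(k)$ is the content of the box containing $k$. The transposition $s_k=(k,k+1)$ acts by Young's orthogonal form [17],
$$s_k|T\rangle=\frac1r|T\rangle+\sqrt{1-\frac1{r^2}}\;t_k|T\rangle,\qquad r=c_T(k+1)-c_T(k).\tag{1}$$
Here $t_k\in\mathcal A$ is the Bender–Knuth involution. It exchanges the entries $k$ and $k+1$ if $|r|\ge2$, and it fixes $|T\rangle$ if $|r|=1$.

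**Definition 1** ([4]). A *layer* of the $S_n$-CQA ansatz is $e^{-iH_M}e^{-i\gamma H_S}$, where
$$H_S=\sum_{k<n}s_k,\qquad H_M=\beta_0+\sum_k\beta_kX_k+\sum_{k\le l}\beta_{kl}X_kX_l,$$
with real angles. A *CQA circuit* $U$ is a product of layers, and its *Fourier coefficients* are the numbers $\langle T'|U|T\rangle$. The circuit is of *first order* if every $\beta_{kl}$ vanishes. We call the general case *second order*.

All angles in this paper are polynomially bounded. First-order circuits involve exchange interactions only.

The class average $E(x)=\frac1{n!}\sum_\tau\tau x\tau^{-1}$ acts as a scalar on each irrep. A *hook* is a diagram $(n-k,1^k)$, and $\Pi\in\mathcal A$ is the central projection onto the irreps that are not hooks. The linear map $\theta(g)=\operatorname{sgn}(g)g^{-1}$ reverses products, commutes with $\dagger$ and $E$, and preserves norms. It exchanges the blocks of $\lambda$ and its transpose $\lambda'$, preserving traces. Every transposition satisfies $\theta(s)=-s$, and so does the Lie algebra they generate.

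## III. Efficient Universality of $S_n$-CQA Ansätze

Call a Hermitian $y\in\mathcal A$ *efficient* if $\|y\|$ is polynomially bounded and a CQA circuit within $\epsilon$ of $e^{-ity}$ can be computed in time polynomial in the problem size, $|t|$ and $1/\epsilon$. An element $y_1+iy_2$ is efficient if its Hermitian components $y_1,y_2$ are. There is a first-order and a second-order version of this notion. We begin by extracting local gates from the global layers.

**Lemma 1.** *Every transposition is efficient at first order. Let $J$ be a set of boundedly many qudits, and let $x\in\mathbb C[S_J]$ have bounded norm and zero trace in every irrep of $S_J$. Then $x$ is efficient at second order. If moreover $\theta(x)=-x$ and $x$ vanishes on the hook irreps of $S_J$, then $x$ is efficient at first order.*

Lie-algebraic proofs of universality reach a permutation of large support through deeply nested commutators, and the cost of product formulas grows at least exponentially with the nesting depth. The next theorem removes this cost.

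**Theorem 1.** *Let $h\in\mathbb C[S_n]$ be Hermitian and let $\epsilon>0$.*

*(a) There is a CQA circuit $U$ with $\operatorname{poly}(n,\|h\|_1,1/\epsilon)$ layers such that $\|U-e^{-i(h-E(h))}\|\le\epsilon$.*

*(b) If $\theta(h)=-h$, there is a first-order circuit $U$ with $\operatorname{poly}(n,\|h\|_1,1/\epsilon)$ layers such that $\|U-e^{-i\Pi(h-E(h))}\|\le\epsilon$.*

*The angles can be computed in randomized polynomial time from the list of nonzero coefficients of $h$.*

The term $E(h)$ contributes one phase per sector, and such phases are unavoidable [5]. Examples include the mirror reflection of the chain, and the cyclic shift plus its inverse.

The proof finds a workspace inside the group algebra. An irrep of $S_4$ or $S_5$ on the first few qudits supplies $3\times3$ matrix units $e_{ab}$. If $x$ and $y$ commute with these units, then
$$[e_{13}x,\;e_{32}y]=e_{12}\,xy,$$
so commutators compute products. This identity underlies the three-register programs of Ben-Or and Cleve [18]. A few ancilla qudits were used to restore universality in [6, 12], and [12] singles out the diagram $(3,2)$ that we use at first order.

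Our workspace is part of the system, which creates two difficulties. The permutations in $h$ move it, and it is absent from some states. We handle the first by factoring each permutation into a local part and a part that fixes the workspace. We handle the second by summing over all positions of the workspace and inverting the resulting central element.

## IV. Computational Power in Each $S_n$ Irrep

### A. Qubits in standard tableaux

The space $S^\lambda$ has no given tensor product structure. We construct one from the freedom to interleave boxes. A standard filling of a skew diagram is regarded as a list of its boxes in increasing order of entries.

**Definition 2.** Consider a binary tree whose leaves are the boxes of $\lambda/\mu$ and whose internal nodes are marked *series* or *shuffle*. An *ordering* of a leaf is its box. An ordering of a series node is an ordering of its left child followed by one of its right child. An ordering of a shuffle node is any interleaving of two such orderings. The tree is a *schedule* if every ordering of the root is a standard filling.

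An ordering of the root amounts to an independent choice, at each shuffle node, of a binary *pattern* recording the interleaving. We cut each pattern into consecutive *chunks* and prescribe the number of zeros and ones in each. If $\Omega$ denotes the set of words allowed in a chunk, the *capacity* is $\sum_{\text{chunks}}\lfloor\log|\Omega|\rfloor$.

**Lemma 2.** *Fix $\delta>0$ and a diagram $\mu$. For every $\lambda\vdash n$ containing $\mu$, one can compute in polynomial time a schedule of $\lambda/\mu$ and a division into chunks such that $|\Omega|\le n^{O(1)}$ for every chunk and the capacity is at least $(1-\delta)\log f^\lambda-O(\log n)$.*

Approximating a partial order by a layered one of similar entropy is an idea from the theory of sorting [19]. Those approximations lose a constant number of bits per element, which would be too much here.

### B. Quantum speed-up

**Theorem 2.** *Fix $\delta>0$. For every $\lambda\vdash n$ there are an integer*
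$$q\ge(1-\delta)\log f^\lambda-O(\log n)$$
*and distinct standard tableaux $T_x$ of shape $\lambda$, indexed by $x\in\{0,1\}^q$, with the following property. Write $\iota|x\rangle=|T_x\rangle$. For every circuit $V$ of $S$ one- and two-qubit gates on $q$ qubits, there is a CQA circuit $U$ with $\operatorname{poly}(n,S,1/\epsilon)$ layers such that*
$$\|U\iota-\iota V\|\le\epsilon .$$
*Each $T_x$, and the angles of $U$, can be computed in polynomial time. The polynomials and the implied constant depend only on $\delta$.*

*If $\lambda$ is not a hook, $U$ can be taken of first order. If $\lambda$ is a hook, the Fourier coefficients of first-order circuits can be computed in classical polynomial time.*

No encoding holds more than $\log f^\lambda$ qubits, so the rate is optimal. The theorem also shows that a single box at position $(2,2)$ takes exchange interactions from free fermions to efficient universality.

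**Corollary 1.** *Let $\lambda^{(n)}\vdash n$ be computable in time $\operatorname{poly}(n)$, with $\log f^{\lambda^{(n)}}\ge n^\kappa$ for some $\kappa>0$ and all large $n$. Given a CQA circuit $U$ and tableaux $T,T'$ of shape $\lambda^{(n)}$, it is BQP-complete, as a promise problem, to estimate any of the following to inverse-polynomial additive error:*

1. *the Fourier coefficient $\langle T'|U|T\rangle$;*
2. *the energy $\langle T|U^\dagger s_1U|T\rangle$;*
3. *the derivative of this energy with respect to one angle.*

*If no $\lambda^{(n)}$ is a hook, the same holds for first-order circuits.*

Theorem 2 also gives the size of the speed-up. Direct classical simulation takes time $f^\lambda$, up to polynomial factors. An algorithm running in time $(f^\lambda)^{1-c}$ along any one such sequence would simulate all circuits on the corresponding numbers $q$ of qubits in time $2^{(1-c/2)q}$, again up to polynomial factors. The largest irreps have $\log f^\lambda\sim\frac12n\log n$. If general $q$-qubit circuits require classical time $2^{\Omega(q)}$, the speed-up in these irreps is therefore super-exponential in $n$, as suggested in [3].

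## V. $S_n$-CQA Ansätze on Product States

### A. A constant number of layers on qubits

**Theorem 3.** *Let $V=\Delta_DR_D\cdots\Delta_1R_1$ act on $q$ qubits. Suppose each $R_l$ is a tensor product of rotations $e^{-i\alpha\sigma^x}$ with arbitrary angles, and each $\Delta_l$ is generated by a real quadratic polynomial in $\sigma^z_1,\dots,\sigma^z_q$. For some $n=\operatorname{poly}(q,D,1/\epsilon)$, one can efficiently compute a computational basis state of $n$ qubits and a CQA circuit with $2D$ layers that simulate $V$. Precisely, a computational basis measurement followed by efficient classical decoding samples the output distribution of $V|0^q\rangle$ within total variation distance $\epsilon$.*

Up to Hadamard gates, a fan-out gate is a product of controlled-$Z$ gates. A constant-depth circuit of single-qubit and fan-out gates therefore has the above form with $D=O(1)$. Høyer and Špalek showed that such circuits, with classical polynomial-time processing, factor integers [20]. Hence there is an absolute constant $p_0$ such that CQA circuits with $p_0$ layers cannot be sampled classically in polynomial time, unless factoring is classically easy. The evolution times $\gamma$ in this construction are polynomially large.

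As in computation by multiparticle quantum walk [21], each logical qubit is carried by one moving particle. Here $\sigma^x$ is its direction of motion and $\sigma^z$ is the parity of its position.

### B. Distinguishable qudits

Let $d\ge n$. Applying $U\in\mathcal A$ to $|1,2,\dots,n\rangle$ and measuring gives the permutation $g$ with probability $|U(g)|^2$. When $U$ is a product of partial swaps $e^{i\alpha(j,k)}$, this is the ball permuting model [13]. By Lemma 1 and Trotter's formula, these circuits and first-order CQA circuits simulate each other, up to a known global phase.

In the model $\frac12$BQP, one runs a $q$-qubit circuit $V$ on a uniformly random basis state that is revealed only at the end. The result is a pair $(x,y)$ with probability $2^{-q}|\langle y|V|x\rangle|^2$.

**Theorem 4.** *For ball permuting circuits, and for first-order CQA circuits, estimating $\langle1,\dots,n|U|1,\dots,n\rangle$ to inverse-polynomial additive error is DQC1-complete under polynomial-time reductions. With classical polynomial-time processing, these circuits and $\frac12$BQP circuits sample each other's output distributions within any inverse-polynomial total variation distance.*

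Jacobs and Mehraban proved that $\frac12$BQP can factor integers and simulate IQP circuits [16]. The ball permuting model can therefore do both from its standard input.

## Discussion

For the $S_n$-CQA ansätze, the computational power of a symmetry sector is governed by its dimension. Locality, and the restriction to one fixed Hamiltonian with YJM mixers, cost only polynomial factors. The second-order YJM terms are needed for this conclusion only on hooks.

These are worst-case results. They do not assert that gradient descent finds good angles, or that any particular Heisenberg magnet is hard to simulate. The polynomials have large degree, and we have not tried to reduce it.

### Open Problems

(a) Can the dependence on $1/\epsilon$ in Theorem 1 be made polylogarithmic? (b) Does Theorem 2 hold with $\delta=0$? (c) What is the least number of layers that is classically hard? For one layer, the Fourier coefficients are, up to a phase, Young basis matrix elements of the evolution of the integrable Heisenberg chain.

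---

# Supplemental Material

An element of $\mathcal A$ is *local* if it has bounded norm and involves boundedly many qudits. A *polynomial combination* is a linear combination with polynomially many terms and polynomially bounded, efficiently computable coefficients. Whenever polynomially many efficient elements are combined, a single polynomial bounds all their costs.

## I. From Global Layers to Local Gates

**Lemma I.1.** *At either order, efficiency is preserved by adjoints, polynomial combinations and commutators. It is also preserved by conjugation by a product of polynomially many factors $e^{iy}$, with each $y$ Hermitian and efficient.*

*Proof.* It suffices to treat Hermitian elements, real coefficients and the bracket $i[x,y]$. For sums, use Trotter's formula. For brackets, iterate
$$e^{-iux}e^{-iuy}e^{iux}e^{iuy}=e^{-u^2[x,y]}+O\big(u^3(\|x\|+\|y\|)^3\big).$$
For conjugation, use $e^{-itWxW^\dagger}=We^{-itx}W^\dagger$. In each case the target is approximated by polynomially many exponentials of the given elements, and their errors add. ∎

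Each use of this lemma composes two polynomials. Every derivation below nests it to a depth bounded by an absolute constant, so all costs remain polynomial.

*Proof of Lemma 1.* The element $C_k=X_1+\dots+X_k$ is the sum of the transpositions of $S_k$, so it commutes with $s_j$ for $j\ne k$. Let $O_k$ be the off-diagonal part of $s_k$ in (1). It changes the eigenvalue of $C_k$ by $r$, where $2\le|r|<n$. Hence
$$O_k=H_S-\frac1n\sum_{j=0}^{n-1}e^{2\pi ijC_k/n}H_Se^{-2\pi ijC_k/n}$$
is efficient at first order.

Put $Y_k=X_{k+1}-X_k$. If $|r|\ge2$, then on the plane spanned by $|T\rangle$ and $t_k|T\rangle$ we have $Y_k=r\sigma^z$ and $O_k=\sqrt{1-r^{-2}}\,\sigma^x$. Therefore
$$s_k=O_k+Y_k-\tfrac14[O_k,[O_k,Y_k]].$$
This also holds when $|r|=1$, so $s_k$ is efficient. Since $s_k=e^{i\pi(1-s_k)/2}$, conjugation by any permutation preserves efficiency. Thus every transposition is efficient.

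At second order, $X_3^2=2+(123)+(132)$ is available. Together with $1$, the transpositions and $[s_1,s_2]$, it spans $\mathbb C[S_3]$. By conjugation, all 3-local elements are efficient. By [6, Theorem 1] with $d\ge|J|$, the Lie algebra generated by the 3-local elements of $\mathbb C[S_J]$ contains $\bigoplus_\nu\mathfrak{sl}(S^\nu)$.

At first order we use [7, Théorème A]. The derived algebra of the Lie algebra generated by the transpositions of $S_J$ is the product of the following factors:

- $\mathfrak{sl}_{|J|-1}$, through which it acts on the hooks;
- one $\mathfrak{sl}(S^\nu)$ for each pair $\nu\ne\nu'$ of non-hooks;
- the orthogonal or symplectic algebra $\{x\in\operatorname{End}(S^\nu):\theta(x)=-x\}$ for each non-hook $\nu=\nu'$.

The last two kinds of factor consist exactly of the elements in the statement.

In both cases $|J|$ is bounded, so $x$ is a bounded combination of commutators of bounded depth. Lemma I.1 applies. ∎

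## II. A Workspace Inside the Group Algebra

Assume $n\ge5$. We treat the two orders together.

- At first order, let $\mu$ be $(3,2)$ or $(2,2,1)$, and put $x^\flat=x-\theta(x)$.
- At second order, let $\mu$ be $(3,1)$ or $(2,1,1)$, and put $x^\flat=x$. Terms and conditions involving $\theta$ are then to be omitted.

Let $m=|\mu|$ and $I=\{1,\dots,m\}$. Number three standard tableaux of shape $\mu$ so that $s_1=1$ on the first and $s_1=-1$ on the second. Let $e_{ab}\in\mathbb C[S_I]$, $1\le a,b\le3$, be the corresponding matrix units. Put
$$e=e_{11},\qquad e_+=e_{11}+e_{22}+e_{33},\qquad \mathcal B=e_+\mathcal Ae_+.$$
Since $\mu\neq\mu'$, the projections $e_+$ and $\theta(e_+)$ are orthogonal. Call $x$ *reachable* if $x^\flat$ is efficient.

**Lemma II.1.**

*(a) Reachability is preserved by adjoints, polynomial combinations, conjugation by permutations, and commutators with transpositions.*

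*(b) If $x,y$ are reachable and $x\theta(y)=\theta(y)x=0$, then $[x,y]$ is reachable. The condition holds whenever $x,y\in\mathcal B$.*

*(c) Reachability of $x\in\mathcal B$ is preserved by conjugation by polynomially many factors $e^{iy}$, with each $y\in\mathcal B$ Hermitian and reachable.*

*(d) If $y$ is local and $\rho\in\mathbb C[S_I]$ is a projection with $\rho e_{aa}=0$, then $e_{aa}y\rho$ is reachable.*

*Proof.* The map $\flat$ commutes with each operation in (a). For commutators this uses $\theta(s)=-s$.

For (b), we have $[x^\flat,y^\flat]=[x,y^\flat]^\flat$, and the hypothesis gives $[x,y^\flat]=[x,y]$. In particular, $\flat$ is a Lie homomorphism on $\mathcal B$. Exponentiating gives $e^{iy^\flat}x^\flat e^{-iy^\flat}=(e^{iy}xe^{-iy})^\flat$, which proves (c).

The element in (d) lies in $\mathbb C[S_J]$ for some bounded $J\supseteq I$. It is traceless in every irrep, by cyclicity of the trace. At first order it vanishes on hooks, since no hook contains $\mu$. Its image under $\theta$ has the same properties, so Lemma 1 applies. ∎

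**Definition II.2.** An element $x$ of polynomially bounded norm is *loadable* if it commutes with $S_I$ and $e_{12}x$ is reachable.

**Lemma II.3.**

*(a) If $x$ is loadable, then $e_{ab}x$ and $(e_{aa}-e_{bb})x$ are reachable for all $a\ne b$.*

*(b) Local elements that commute with $S_I$ are loadable.*

*(c) Adjoints, polynomial combinations and products of two loadable elements are loadable.*

*(d) A product of polynomially many factors $e^{ix_j}$, with each $x_j$ Hermitian and loadable, is loadable.*

*(e) If $x$ is Hermitian and loadable with integer spectrum, then $G(x)$ is loadable for every polynomially bounded, efficiently computable function $G$.*

*Proof.* The $e_{ab}$ with $a\ne b$ are reachable by Lemma II.1(d), and they generate the simple Lie algebra $\mathfrak{sl}_3$. For $N,N'\in\mathfrak{sl}_3$ we have $[N,N'x]=[N,N']x$. This gives (a).

For (b), apply Lemma II.1(d) to $e_{12}x=e_{11}(e_{12}x)e_{22}$. For (c), use $(e_{21}x)^\dagger=e_{12}x^\dagger$ and $[e_{13}x,e_{32}y]=e_{12}xy$.

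For (d), conjugate $e_{12}$ by $\prod_j\exp\big(i(e_{11}-e_{33})x_j\big)$. The result is $e_{12}\prod_je^{ix_j}$. This is a single application of Lemma II.1(c), however long the product is.

For (e), discrete Fourier expansion on an interval containing the spectrum writes $G(x)$ as a polynomial combination of exponentials $e^{i\phi x}$. ∎

We record three consequences.

- For $k>m$, the element $X_k$ is loadable. Indeed, $\sum_{j\le m}(j,k)$ and each $(j,k)$ with $j>m$ are local and commute with $S_I$.
- A product of polynomially many loadable Hermitian involutions is loadable, because such an involution $x$ equals $e^{i\pi(1-x)/2}$.
- In particular, every permutation that fixes $I$ pointwise is loadable.

## III. Proof of the Efficient Universality

*Proof of Theorem 1.* For $n\le4$ the theorem follows from Lemma 1, so assume $n\ge5$.

**Step 1: a central normalization.** For each injection of $I$ into $\{1,\dots,n\}$, choose a permutation $\tau$ extending it, and put
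$$z_\mu=\sum_\tau\tau e\tau^{-1}=\sum_{|K|=m}\ \sum_{g\in S_K}\chi_\mu(g)\,g .$$
This element is central with integer coefficients. Its eigenvalues are rational algebraic integers, hence integers. It is a sum of projections, so by the branching rule it is nonzero on $S^\lambda$ exactly when $\lambda\supseteq\mu$. Also $\theta(z_\mu)=z_{\mu'}$.

Let $z=z_\mu+z_{\mu'}$. At second order, $z$ is supported on the irreps of dimension greater than one. At first order, it is supported on the non-hooks. Averaging each local term of $z$ under conjugation by $S_I$ shows that $z$ is loadable.

Let $F$ equal $z^{-1}$ on the support of $z$, and zero elsewhere. Then $F$ is central, Hermitian and fixed by $\theta$. It is loadable by Lemma II.3(e).

**Step 2: off-diagonal corners.** We claim that, for all $a,b$ and every polynomial combination $w$ of permutations,
$$Fe_{ab}\,w\,(1-e_{aa})\quad\text{and}\quad F(1-e_{aa})\,w\,e_{ba}\quad\text{are reachable.}\tag{2}$$
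By linearity and taking adjoints, it suffices to treat the first expression with $w=g\in S_n$.

Choose a permutation $v$ supported on $I\cup g^{-1}(I)$ with $v(g^{-1}(i))=i$ for all $i\in I$. Then $g=g'v$, where $g'$ fixes $I$ pointwise. Let $c\ne a$, and let $\rho\in\mathbb C[S_I]$ be a projection orthogonal to $e_{aa}$, $e_{cc}$ and $\theta(e_{cc})$. The elements
$$x=e_{ac}Fg',\qquad y=e_{cb}\,v\rho$$
are reachable by Lemmas II.3 and II.1(d).

We have $yx=0$ because $\rho e_{aa}=0$. We have $x\theta(y)=0$ because $e_{cc}\theta(\rho)=0$, and $\theta(y)x=0$ because $\theta(e_+)e_+=0$. Hence $[x,y]=Fe_{ab}\,g\rho$ is reachable.

Apply this first to $\rho=1-e_{aa}-e_{cc}-\theta(e_{cc})$. Then apply it to $\rho=e_{cc}+\theta(e_{cc})$, letting the third index play the role of $c$. Adding the two results proves (2).

**Step 3: commutators with transpositions.** We claim that $[s,Feg]$ is reachable for every transposition $s$ and every permutation $g$.

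Write $eg=eg(1-e)+ege$. The element $[s,Feg(1-e)]$ is reachable by (2) and Lemma II.1(a). With $\alpha=ese$ and $\beta=ege$,
$$[s,F\beta]=F(1-e)s\beta-F\beta s(1-e)+F[\alpha,\beta].$$
The first two terms are reachable by (2). For the third,
$$F[\alpha,\beta]=[\alpha e_{12},\;Fe_{21}\beta]-[F\beta\alpha e_{12},\;e_{21}].$$
All four arguments lie in $\mathcal B$. Those without $F$ are reachable by Lemma II.1(d), and those with $F$ by (2). Lemma II.1(b) proves the claim.

**Step 4: summing over workspaces.** Since $s$ and $g$ are arbitrary, conjugation shows that $[s,F\tau e\tau^{-1}g]$ is reachable for every $\tau$. Sum over $\tau$ and replace $g$ by $sg$. Then $Fz_\mu(g-sgs)$ is reachable.

Every permutation is a product of fewer than $n$ transpositions. By telescoping, $Fz_\mu w$ is reachable whenever $w$ is a polynomial combination of differences $g-\tau g\tau^{-1}$ with $g,\tau\in S_n$.

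At second order, add the results for $\mu$ and $\mu'$. Since $w$ vanishes on one-dimensional irreps, $Fzw=w$ is efficient. At first order, if $\theta(w)=-w$, then
$$(Fz_\mu w)^\flat=F(z_\mu+z_{\mu'})w=\Pi w$$
is efficient.

**Step 5: sampling.** Draw $g$ with probability $|h(g)|/\|h\|_1$, and draw $\tau$ uniformly. The Hermitian part of
$$\|h\|_1\frac{h(g)}{|h(g)|}\,(g-\tau g\tau^{-1})$$
has mean $h-E(h)$ and norm at most $2\|h\|_1$. Apply the matrix Hoeffding inequality [22] in the regular representation, which has dimension $n!$. With high probability, the average $w$ of $O(1+\|h\|_1^2\epsilon^{-2}n\log n)$ independent samples satisfies
$$\|w-(h-E(h))\|\le\epsilon/2 .$$
In case (b), replace $w$ by $(w-\theta(w))/2$, which does not increase the error. In both cases $w$ is a Hermitian polynomial combination of differences as in Step 4. Simulating $w$, or $\Pi w$, for unit time within $\epsilon/2$ completes the proof. ∎

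## IV. Schedules of Nearly Full Capacity

*Proof of Lemma 2.* For nonnegative $y_i$ with sum $Y$, let $\Phi(y_1,\dots,y_s)=\sum_iy_i\log(Y/y_i)$. This function is homogeneous, is increasing in each argument, and obeys the chain rule for entropy. For bounded $s$ and $Y\le n$, the logarithm of the multinomial coefficient is $\Phi+O(\log n)$, and moving the arguments by $O(1)$ changes $\Phi$ by $O(\log n)$.

Let $\eta>0$ be a constant, to be chosen in terms of $\delta$. Implied constants may depend on $\delta,\eta,\mu$ unless stated otherwise. We may assume that $\delta$ is small and $n$ is large.

**Step 1: dividing the diagram.** Put $w=\lceil\eta n\rceil$, and call a row or column *long* if it has at least $w$ boxes. There are $R\le1/\eta$ long rows and $R'\le1/\eta$ long columns. They meet in an $R\times R'$ *corner*. Call their parts outside the corner *lines*, and let $\ell=(\ell_i)$ list the lengths of the lines.

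The remaining boxes form a translated Young diagram $\nu$, lying within the first $w-1$ rows and columns of $\lambda$. Let $a_t$ be the sizes of its antidiagonals, of which there are fewer than $2w$. Define
$$\Lambda=\sum_ta_t\log a_t,\qquad \Psi=\Phi(\ell,|\nu|)+\Lambda,\qquad n'=n-RR'.$$
Let $k$ be $|\nu|$ plus the total length of the lines whose row or column has fewer than $2w$ boxes. Jensen's inequality gives $\Lambda\ge|\nu|\log(|\nu|/2w)$. Consequently
$$\Psi\ge k\log\frac{n'}{2w}\ge k\log\frac1{4\eta}.\tag{3}$$
Thus a loss of a constant number of bits on each of these $k$ boxes will be affordable.

**Step 2: an upper bound on the dimension.** A tableau is determined by its corner entries, the sets of entries in the lines and in $\nu$, and the relative order within $\nu$. Hence
$$\log f^\lambda\le\Phi(\ell,|\nu|)+\log f^\nu+O(\log n).$$

In its own coordinates, split $\nu$ into arms $\{(i,j):j\ge i\}$ of index $i$ and legs $\{(i,j):i>j\}$ of index $j$. A tableau of shape $\nu$ is determined by the word recording the arm or leg of each entry. Give the arm and the leg of index $i$ each the probability $c_\delta i^{-1-\delta}$, where $c_\delta=1/(2\zeta(1+\delta))$. All the words in question have the same product probability, so
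$$\log f^\nu\le(1+\delta)\sum_{(i,j)\in\nu}\log\min(i,j)+|\nu|\log(1/c_\delta).$$

Suppose $(i,j)$ is the $u$th box from the end of the arm of index $i$. Its antidiagonal contains $(i-b,j+b)$ for $0\le b<\min(i,u)$, and so has size at least $\min(i,u)$. The same holds for legs. Moreover, $\sum_{u\le i}\log(i/u)\le\frac32i$. If $\nu$ has $r$ diagonal boxes, it follows that
$$\sum_{(i,j)\in\nu}\log\min(i,j)\le\Lambda+\tfrac32r(r+1)\le\Lambda+3|\nu|.$$
Therefore, with $C_\delta$ independent of $\eta$,
$$\log f^\lambda\le(1+\delta)\Psi+C_\delta k+O(\log n).\tag{4}$$

**Step 3: boundedly many rows.** Define the *entropy* of a schedule as the logarithm of its number of orderings. Consider a skew diagram with $R$ rows, in which row $i$ occupies the columns $(\alpha_i,\beta_i]$ and both $\alpha$ and $\beta$ are nonincreasing.

Put $K=\lceil1/(\delta\eta)\rceil$. Cut row $i$ into $K$ segments at the columns $\lfloor\alpha_i+t(\beta_i-\alpha_i)/K\rfloor$. Round $u$ consists of segment $t$ of row $i$ for all $i+t=u$. Order each segment from left to right, shuffle the segments within each round, and put the rounds in series.

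The cuts are nonincreasing in $i$, so the upper neighbor of each box belongs to an earlier round or lies outside the skew diagram. This is therefore a schedule. At least $K-R$ rounds involve every row, and each of them has entropy $\Phi(\beta-\alpha)/K+O(\log n)$. The total entropy is at least
$$(1-\delta)\Phi(\beta-\alpha)-O(\log n).$$
The transposed construction applies to columns.

**Step 4: the schedule.** Fill $\lambda$ in three stages.

1. Fill the corner in a fixed standard order.
2. Extend each long row or column, of full length $L$, to length $\max(w,\lceil L/2\rceil)$. Use Step 3 for the rows and for the columns, and shuffle the two schedules.
3. Shuffle three schedules: Step 3 for the rest of the long rows, Step 3 for the rest of the long columns, and a schedule for $\nu$. The last takes the antidiagonals in series and shuffles the boxes within each.

After stage 2, every long row and column extends beyond $\nu$. Thus every box comes after its left and upper neighbors, and we have a schedule. It has at most $k+O(1)$ shuffle nodes.

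Let $y_i$ be the number of boxes of line $i$ filled in stage 2, and let $Y=\sum_iy_i$. By the chain rule, the entropy is at least
$$(1-\delta)\big(\Phi(y)+\Phi(\ell-y,|\nu|)\big)+\sum_t\log a_t!-O(\log n).$$
The chain rule also gives
$$\Phi(y)+\Phi(\ell-y,|\nu|)=\Phi(\ell,|\nu|)+\sum_i\Phi(y_i,\ell_i-y_i)-\Phi(Y,n'-Y).$$
Here $\Phi(Y,n'-Y)\le n'$. A line with $L\ge2w$ has $y_i=\ell_i/2+O(1)$, so it contributes $\ell_i-O(\log n)$ to the sum. Such lines have total length $n'-k$. The right side is therefore at least $\Phi(\ell,|\nu|)-k-O(\log n)$. Since $\log a!\ge a\log a-2a$, the entropy is at least
$$(1-\delta)\Psi-3k-O(\log n).\tag{5}$$

Deleting the boxes of $\mu$ gives a schedule of $\lambda/\mu$. This divides the number of orderings by at most $n^{|\mu|}$, so (5) still holds.

**Step 5: chunks.** Let $B$ be a large constant. Consider a shuffle node whose children have $a\le b$ leaves. If $a<2B$, use one chunk. Rounding then loses at most one bit.

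Otherwise, write $a=\sum_ju_j$ and $b=\sum_jv_j$, with $B\le u_j<2B$ and $v_j\ge\lfloor bu_j/a\rfloor$. Use chunks with compositions $(u_j,v_j)$. By Stirling's formula, and because $\partial_v\Phi(u,v)\le1$ for $v\ge u$,
$$\Big\lfloor\log\binom{u_j+v_j}{u_j}\Big\rfloor\ge\frac{u_j}a\,\Phi(a,b)-O(\log B),$$
with an absolute implied constant. There are at most $a/B$ chunks, and $\Phi(a,b)\ge a$. If $B$ is large in terms of $\delta$, these chunks have capacity at least
$$(1-\delta)\Phi(a,b)\ge(1-\delta)\log\binom{a+b}a .$$
Every chunk has $|\Omega|\le n^{2B}$.

Summing over nodes and using (5), the capacity is at least $(1-2\delta)\Psi-4k-O(\log n)$. By (3), we can choose $\eta$ so that $(C_\delta+4)k\le\delta\Psi$. Then (4) shows that the capacity is at least $(1-5\delta)\log f^\lambda-O(\log n)$. Replacing $\delta$ by $\delta/5$ finishes the proof. ∎

## V. Proof of the Computational Power in Each Irrep

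*Proof of Theorem 2.* If $n\le4$ or $f^\lambda=1$, take $q=0$. Otherwise, work at first order when $\lambda$ is not a hook, and at second order when it is. In either case $\lambda$ contains one of the diagrams $\mu$ of SM Section II.

The space $eS^\lambda$ has a Young basis indexed by the standard fillings of $\lambda/\mu$, and loadable elements preserve it. Take the schedule of Lemma 2. Call a filling *admissible* if it is an ordering of the schedule and all its chunks have the prescribed compositions. The admissible fillings span a subspace
$$\mathcal K\cong\bigotimes_{\text{chunks}}\mathbb C^\Omega .$$
Labeling $2^{\lfloor\log|\Omega|\rfloor}$ words of each chunk by bit strings defines $q$ and the tableaux $T_x$.

**Step 1: reading a chunk.** Write $[\,\cdot\,]$ for the projection on which a condition holds. For $k>m$, the projections $[X_k=c]$ are loadable by Lemma II.3(e). If $P_1,P_2,\dots$ are polynomially many loadable diagonal projections, then $[\sum_jP_j=u]$ is loadable for the same reason. Such counting gates express AND, OR and NOT.

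Hence every property defined by a formula of bounded depth and polynomial size in counting gates has a loadable projection. The following properties of a filling are of this kind, each being defined from the earlier ones.

- The entry $k$ lies in a given box of content $c$. This says that $X_k=c$ and that the number of $l\in(m,k]$ with $X_l=c$ is the rank of the box along its diagonal in $\lambda/\mu$.
- The entry $k$ lies under a given node, and is the $u$th smallest entry under that node.
- The $u$th letter of the pattern of a given shuffle node is zero.
- The filling is admissible. This requires the correct order of entries at every series node and the correct count in every chunk.
- The filling is admissible and a given chunk holds the word $\omega$.

Let $P_\omega$ be the projection for the last property.

**Step 2: changing a chunk.** For $k>m$, equation (1) gives
$$t_k=(1-Y_k^{-2})^{-1/2}(s_k-Y_k^{-1})$$
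where $|Y_k|\ge2$, and $t_k=1$ elsewhere. Thus $t_k$ is loadable. It is a Hermitian involution, so products of polynomially many $t_k$ are loadable.

Consider words $\omega\ne\omega'$ of a chunk at a shuffle node $v$ that differ by exchanging letters $u$ and $u+1$ of the pattern. In an admissible filling with word $\omega$, let $i<j$ be the $u$th and $(u+1)$th entries under $v$. Replacing $\omega$ by $\omega'$, with all other chunks fixed, exchanges the entries $i$ and $j$.

The boxes containing $i$ and $j$ are incomparable in the diagram, because the schedule allows both of their relative orders. A box with an entry strictly between $i$ and $j$ does not lie under $v$. Its lowest common ancestor with $v$ must be a shuffle node, so it is incomparable with both boxes. Consequently every factor of
$$t_{ij}=t_i\cdots t_{j-2}\,t_{j-1}\,t_{j-2}\cdots t_i$$
performs an exchange, and $t_{ij}$ exchanges the entries $i$ and $j$.

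Let $P_{\omega,i,j}$ be $P_\omega$ with the added condition that the two entries are $i$ and $j$. The loadable element
$$y=\sum_{m<i<j}t_{ij}P_{\omega,i,j}$$
acts as $|\omega'\rangle\langle\omega|$ on this tensor factor of $\mathcal K$. It vanishes on the orthogonal complement of $\mathcal K$ in $eS^\lambda$.

**Step 3: gates.** The transposition of $\omega$ and $\omega'$ is
$$\exp\!\Big(\frac{i\pi}2\,(P_\omega+P_{\omega'}-y-y^\dagger)\Big).$$
Any two words of a chunk are joined by at most $n^2$ adjacent exchanges. By Lemma II.3(d), the product of the corresponding transpositions is loadable. Multiplying it by the projection onto the initial word shows that every matrix unit of the chunk is loadable.

Since $|\Omega|$ is polynomial, every operator of bounded norm on two chunks is realized by a loadable element. Each gate of $V$ therefore has the form $e^{-ia}$ on the encoded space, with $a$ loadable. Taking its Hermitian part, we may assume that $a$ is Hermitian in $\mathcal A$.

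The element $((e_{11}-e_{33})a)^\flat$ is Hermitian and efficient, and it acts as $a$ on $eS^\lambda$. Simulating each gate within $\epsilon/S$ gives $U$.

**Step 4: hooks at first order.** This is the free-fermion correspondence of [7, 8]. We have $S^{(n-k,1^k)}=\bigwedge^kS^{(n-1,1)}$, and its Young vectors are the ordered wedge products of Young vectors of $S^{(n-1,1)}$.

A transposition acts on $S^{(n-1,1)}$ as $1-2P$, with $P$ of rank one. On the exterior power it therefore acts as $1-2\,d\Gamma(P)$, where $d\Gamma$ denotes second quantization. A first-order circuit is thus a known phase times $\bigwedge^ku$, for an efficiently computable unitary $u$ of size $n-1$. Its Fourier coefficients are that phase times $k\times k$ minors of $u$. ∎

*Proof of Corollary 1.* For membership in BQP, store a tableau as its content vector. The mixers are efficiently computable phases, and $H_S$ is sparse with the explicit entries (1). Standard Hamiltonian simulation and the Hadamard test estimate all three quantities, as in [3, 4].

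For hardness, take $\delta=1/2$ in Theorem 2. A circuit on any given number of qubits then embeds with $n$ polynomially large. Estimating $\langle0^q|V|0^q\rangle$ is BQP-hard, which proves the first claim.

Next let $P$ be a Hermitian loadable element realizing the projection onto acceptance, and let $p_{\rm acc}$ be the acceptance probability of $V$. Append the evolution under $((e_{12}+e_{21})P)^\flat$ for time $\pi/2$. It moves the workspace from tableau 1 to tableau 2 on acceptance. The expectation of $s_1$ becomes $1-2p_{\rm acc}$.

On the span of these two tableaux, $X_2=s_1$ acts as $\sigma^z$. Append the mixer $e^{-i\beta X_2}$ between two fixed workspace rotations, chosen so that the product of the three is $e^{-i(\beta+\pi/4)\sigma^x}$. The energy becomes $-(1-2p_{\rm acc})\sin2\beta$, and its derivative at zero determines $p_{\rm acc}$. This derivative is the expectation of a commutator with $X_2$, so compilation errors $\epsilon$ change it by $O(\epsilon)$. ∎

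## VI. Proof of the Simulation with Few Layers

*Proof of Theorem 3.*

**Step 1: one particle.** Let $A|x\rangle=|x+1\rangle+|x-1\rangle$ on $\ell^2(\mathbb Z)$. Let $|+\rangle$ and $|-\rangle$ have Fourier transforms $\sqrt2\,\mathbf 1_{(-\pi,0)}$ and $\sqrt2\,\mathbf 1_{(0,\pi)}$.

Take $(|+\rangle\pm|-\rangle)/\sqrt2$ as the logical zero and one. The first is the particle at the origin, and the second is supported on odd sites. Hence $(-1)^x$ acts as $\sigma^z$.

We claim that the part of $e^{-i\gamma A}|+\rangle$ on $x\le0$ has norm $O(\gamma^{-1/4})$ as $\gamma\to\infty$. Its amplitude at $x$ is a constant times
$$\int_{-\pi}^0e^{i(kx-2\gamma\cos k)}\,dk .$$
Removing intervals of length $\rho$ at both ends changes the vector by $O(\sqrt\rho)$. On the remaining interval, for $x\le0$, the derivative of the phase has modulus at least $|x|+\gamma\rho$ and has two intervals of monotonicity. Integration by parts bounds the integral by $O(1/(|x|+\gamma\rho))$. Summing squares and taking $\rho=\gamma^{-1/2}$ proves the claim.

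The mirror statement holds for $|-\rangle$. On the logical space we therefore have
$$e^{i\gamma A}\,e^{-i\alpha\operatorname{sgn}x}\,e^{-i\gamma A}=e^{-i\alpha\sigma^x}+O(\gamma^{-1/4}).$$

Now take $q$ particles on separate lines, starting at their origins. Two evolutions under $\sum_aA_a$, with a diagonal phase between them, approximate $R_l$. Replacing $\sigma_a^z$ by $(-1)^{x_a}$ implements $\Delta_l$. This *free process* has $2D$ alternating layers and simulates $V$ with error $O(qD\gamma^{-1/4})$.

Let $W=\lceil22D\gamma\rceil$. The total evolution time is $2D\gamma$, and only $A_a$ changes $x_a$. By the Dyson expansion in $A_a$, the component with $|x_a|\ge W$ has norm at most
$$\sum_{j\ge W}\frac{(4D\gamma)^j}{j!}\le2^{1-W}\tag{6}$$
at all times.

**Step 2: embedding in an irrep.** Let $N\ge10qW$ and $n=N+q(2W+1)$. Divide $\{N+1,\dots,n\}$ into $q$ consecutive cells of length $2W+1$. Let $\mathcal C\subset S^{(n-q,q)}$ be spanned by the tableaux with one second-row entry in each cell.

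Identify $x_a$ with the displacement of that entry from the center of cell $a$. Let $J:\ell^2(\mathbb Z)^{\otimes q}\to\mathcal C$ be the restriction map.

Let $\nu_j$ project onto the tableaux with $j$ in the second row. For $j$ in cell $a$, reading off contents gives
$$X_j=(j-a)-(j-2a+2)\nu_j-\sum_{l<j,\ l\in\text{cell }a}\nu_l\qquad\text{on }\mathcal C .$$
This system is triangular and diagonally dominant. So on $\mathcal C$, each $\nu_j$ is an affine function of the YJM elements, with polynomially bounded coefficients. Every function of $x_a$ is linear in the $\nu_j$. Hence $J$ intertwines each diagonal phase of the free process with a mixer.

For a tableau in $\mathcal C$, if $k$ and $k+1$ lie in different rows, then $k\ge N$ and $|r|\ge N-2q$. Otherwise both $s_k$ and $t_k$ fix the tableau. Thus, by (1), $H_S$ differs from $\sum_kt_k$ on $\mathcal C$ by $O(qW/N)$.

When all $|x_a|<W$, the operator $\sum_kt_k$ acts as $c+\sum_aA_a$, where $c=n-1-2q$. Both $\sum_kt_k-c$ and $\sum_aA_a$ have norm $O(q)$. By (6), every state $\psi$ of the free process satisfies
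$$\Big\|(H_S-c)J\psi-J\sum_aA_a\psi\Big\|=O\big(qW/N+q^22^{-W}\big).$$
By Duhamel's formula, the CQA circuit reproduces the free process up to a global phase, with error at most $2D\gamma$ times this bound.

**Step 3: the computational basis.** The $n$-qubit states of Hamming weight $q$ form the representation $\bigoplus_{b\le q}S^{(n-b,b)}$. Let $\nu_j'$ project onto $|1\rangle$ at site $j$, and let $j>N$.

On this space, contents give $X_j=(j-1)(1-\nu_j)+O(q)$. On the other hand, summing
$$(l,j)=1-\nu'_l-\nu'_j+2\nu'_l\nu'_j+\sigma_l^+\sigma_j^-+\sigma_l^-\sigma_j^+$$
over $l<j$ gives $X_j=(j-1)(1-\nu_j')+O(\sqrt{qj})$. Therefore
$$\|\nu_j-\nu_j'\|=O\big(\sqrt{q/N}\big).$$

The product of the $\nu_j$ over the $q$ cell centers is the rank-one projection onto the initial Young vector. Up to a phase, that vector is thus within $O(q\sqrt{q/N})$ of the basis state with ones at the centers. Likewise, measuring the $\nu'_j$ in place of the $\nu_j$, for all $j>N$, changes the output distribution by $O(qW\sqrt{q/N})$. The logical output is the list of parities of the $x_a$.

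Choose $\gamma=C(qD/\epsilon)^4$ with a large constant $C$, and then choose $N$ to be a sufficiently large polynomial. The total error is at most $\epsilon$. ∎

## VII. Relation to the Ball Permuting Model

*Proof of Theorem 4.* Let $\operatorname{tr}x=x(\mathrm{id})$. This normalized trace is multiplicative on elements with disjoint supports, and the amplitude in the theorem is $\operatorname{tr}U$.

**Step 1: upper bounds.** Membership of the amplitude problem in DQC1 is [13, Theorem 3.3].

For sampling, take $n$ registers of $O(\log(n/\epsilon))$ qubits holding uniformly random labels. The labels are distinct with probability at least $1-\epsilon$. Apply the partial swaps to these registers. Each acts on logarithmically many qubits, so it has a polynomial-size circuit without ancillas. The initial and final labels then determine a sample $g$.

**Step 2: maximally mixed qubits.** Work at first order with $\mu=(3,2)$, so that $\operatorname{tr}e=1/24$. For each of $q$ logical qubits, take $L=O(\log(q/\epsilon))$ triples of qudits, all disjoint from each other and from $I$.

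The group algebra of triple $l$ is $\mathbb C\oplus\mathbb C\oplus M_2(\mathbb C)$. Let $P_l$ project onto its two one-dimensional blocks, so that $\operatorname{tr}P_l=1/3$. For a Pauli matrix $\sigma$, let $\sigma_l$ be its copy in the third block, and put
$$\bar\sigma=\sum_{l=1}^LP_1\cdots P_{l-1}\,\sigma_l .$$
These elements satisfy the Pauli relations with unit $1-P_1\cdots P_L$. They are polynomial combinations of permutations that fix $I$ pointwise, so they are loadable.

Let $Q$ be the product of the $q$ units. It commutes with every $\bar\sigma$, and $\operatorname{tr}Q\ge1-q3^{-L}\ge1-\epsilon$. The elements $\bar\sigma Q$ define a $*$-homomorphism $\jmath$ from the $q$-qubit matrices to $\mathcal A$, with
$$\operatorname{tr}\jmath(M)=\operatorname{tr}(Q)\,2^{-q}\operatorname{Tr}M.\tag{7}$$

**Step 3: gates.** If $x$ and $y$ are loadable, then
$$e[x,y]=[(e_{11}-e_{22})x,\;(e_{11}-e_{33})y]$$
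is reachable. Each $\bar\sigma$ is a multiple of a commutator of the other two. So is its product with any loadable element of disjoint support. Thus $ea$ is reachable for all such products $a$.

Let $\vartheta(x)=\theta(x^\dagger)$. This antilinear automorphism preserves the modulus of every coefficient. For Hermitian $a$ as above,
$$\exp\big(-i\alpha(ea)^\flat\big)=eG+\vartheta(eG)+\big(1-e-\theta(e)\big),\qquad G=\exp(-i\alpha a).\tag{8}$$
The three summands lie in orthogonal corners, so such expressions multiply term by term.

Let $V$ be a product of one- and two-qubit Pauli rotations, and let $\bar V$ be the same product formed with the $\bar\sigma$. By (7) and (8), we can approximate a unitary $U$ with
$$\operatorname{tr}U=\frac{11}{12}+\frac1{12}\operatorname{Re}\operatorname{tr}\bar V=\frac{11}{12}+\frac1{12}\operatorname{Re}\,2^{-q}\operatorname{Tr}V+O(\epsilon).$$
The output bias of a one-clean-qubit circuit $C$ [23] is $2^{-q}\operatorname{Tr}(\sigma_1^zC\sigma_1^zC^\dagger)$. This number is real, and up to sign it is the normalized trace of such a product $V$. This proves DQC1-hardness.

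**Step 4: recording the input and output.** Add $2q+1$ further disjoint pairs of qudits. Let $s$ be the transposition of one pair. On the range of $Q$, the gate
$$\exp(-i\pi s/4)\,\exp(i\pi\bar\sigma^z_as/4)$$
equals $1$ if logical qubit $a$ is zero, and $-is$ if it is one. It therefore records that qubit in the pair. Record every qubit before $\bar V$ and again after it, using a new pair each time.

With the transposition $s_0$ of the remaining pair, begin the circuit by $\exp(i\pi\bar\sigma_1^zs_0/2)$. On the range of $Q$ this equals $i\bar\sigma_1^zs_0$. Call the whole product $G$.

Implement each factor $\exp(-i\pi s/4)$ as an ordinary partial swap. It is fixed by $\vartheta$ and commutes with $e$ and $\theta(e)$. Implement the other factors by (8). Up to compilation error, the result is
$$U=eG+\vartheta(eG)+\big(1-e-\theta(e)\big)G_0,$$
where $G_0$ does not involve $s_0$.

Expand $U=\sum_bU_bs^b$ and $G=\sum_bG_bs^b$, where $s^b$ transposes the pairs indicated by $b\in\{0,1\}^{2q+1}$. The probability of observing $b$ is $\operatorname{tr}(U_b^\dagger U_b)$. For $b=(1,x,y)$, this equals $\frac1{12}\operatorname{tr}(G_b^\dagger G_b)$.

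Up to a phase, $QG_b=\jmath(|y\rangle\langle y|V|x\rangle\langle x|)$. By (7), the range of $Q$ contributes
$$\frac{\operatorname{tr}Q}{12}\,2^{-q}\,|\langle y|V|x\rangle|^2 .$$
The range of $1-Q$ contributes at most $\epsilon$ in total.

Thus the pair $s_0$ is found transposed with probability $1/12+O(\epsilon)$. Conditioned on this event, the other pairs give a $\frac12$BQP sample within distance $O(\epsilon)$. Running $O(\log(1/\epsilon))$ copies on disjoint qudits, and keeping the first success, completes the proof. ∎
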